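# Learning nearly monotone DNF with bounded overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro, Guijarro and Lavín showed that $k$-term DNF with at most $j$ negations per term is learnable from membership queries alone, for constant $k$ and $j$. We let the number of terms be arbitrary, and require only that no assignment satisfies more than $k$ of them. This class is still learnable in polynomial time, with depth-3 formulas as hypotheses. For each fixed $k$, the optimal number of queries is $n^{2kj+\Theta(\sqrt j)}$ for constant $j\ge 1$. The lower bound comes from an explicit decision list and holds for adaptive randomized learners. Proper learning in polynomial time is possible if $j=0$ or $k=j=1$, and in no other case unless P = NP.

## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner must identify a target function by asking questions about it. With membership queries alone it can only evaluate the target at points of its choice. It gets no counterexamples, so it must rule out every other candidate by itself.

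Few classes of DNF formulas can be learned in this way. Monotone $k$-term DNF is one of them, and its query complexity is essentially known [ABM14]. Castro, Guijarro and Lavín [CGL96] allowed $j$ negations in each term. They gave a proper polynomial time algorithm, for which the $O(n^{k+j})$ assignments with at most $k+j$ zeros suffice. They also proved that neither $k$ nor $j$ can grow with $n$.

Their lower bound for $k$ uses monotone formulas, in which one assignment satisfies all the terms. It therefore does not distinguish the number of terms from the *overlap*, the largest number of terms satisfied by one assignment. With negations the two are very different. The formula
$$\neg(x_1x_2\cdots x_n)=\bar x_1\vee x_1\bar x_2\vee\dots\vee x_1\cdots x_{n-1}\bar x_n \tag{1}$$
has overlap 1 and one negation per term, while every DNF for this function has at least $n$ terms. How much of the result of [CGL96] survives if $k$ bounds only the overlap?

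Formulas of overlap at most $k$ are known as satisfy-$k$ DNF [AP92]. They are learnable when membership queries are combined with random examples [BCV96] or equivalence queries [BB+00]. With $j$ negations per term they expand into polynomials with $n^{O(1)}$ monomials, so sparse interpolation [RB91] identifies them with $n^{O(\log n)}$ membership queries. We know of no earlier polynomial bound.

We show that learnability survives, at a price that we determine almost exactly. Let $k\ge1$ and $j\ge0$ be constants, and put
$$d=k(2j+1),\qquad \ell=\max\{i: i(i+1)/2\le j\}>\sqrt{2j}-\tfrac32 .$$
A non-adaptive polynomial time algorithm learns the class with
$$O\big(n^{\,d+\min\{j,\;4k\sqrt j\}}\big)$$
queries. Every learner, even an adaptive randomized one with arbitrary hypotheses, needs
$$\Omega\big(n^{\,d+\ell-1}\big)$$
queries. Thus the sum $k+j$ in the exponent becomes a product, followed by a term of order $\sqrt j$ that cannot be removed.

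Properness is almost always lost. It can be achieved in polynomial time when $j=0$ or $k=j=1$. In every other case it is NP-hard, even with equivalence queries. The same classification holds in the Simple PAC model of Li and Vitányi [LV91], unless NP ⊆ P/poly. Finally, the extension in [CGL96] that mixes nearly monotone and nearly antimonotone terms fails already at overlap 2.

Section 2 fixes notation, and Section 3 gives the algorithms. Section 4 contains the lower bounds. Section 5 treats related classes, and Section 6 treats Simple PAC.

## 2 Definitions

Terms are assumed to be satisfiable. Let $\mathcal S(k,j)$ be the class of DNF formulas with overlap at most $k$ and at most $j$ negated variables per term. We use the same name for the functions they represent. A learner is *proper* if it outputs such a formula. Throughout, $d$ and $\ell$ are as above, and $\mathrm{OR}(B)$ is the disjunction of the variables in $B$.

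When convenient we identify an assignment with its set of zeros, and a function with the family of sets that it accepts. A term then becomes an interval $[A,B]=\{Z:A\subseteq Z\subseteq B\}$. Its *bottom* $A$ consists of the negated variables, and its *top* $B$ of the variables that do not occur positively. The *ball of radius $r$* is the set of assignments with at most $r$ zeros.

At most $k$ terms can share a bottom, so a formula in $\mathcal S(k,j)$ has $O(n^j)$ terms. We use the following facts without further comment.

- Fixing variables, or taking the conjunction with a monotone term, preserves $\mathcal S(k,j)$.
- If $f\in\mathcal S(1,j)$ and $g\in\mathcal S(1,j')$, then multiplying out gives $f\wedge g\in\mathcal S(1,j+j')$.
- A disjunction of functions in $\mathcal S(1,j)$, at most $k$ of which accept any one assignment, is in $\mathcal S(k,j)$.

Two functions of the same $m$ variables are *twins* if they differ at $0^m$ and nowhere else. The two constants are twins with $m=0$. Let $R(k,j)$ be the largest $m$ for which $\mathcal S(k,j)$ contains twins on $m$ variables.

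## 3 Positive Results

We start with a replacement for Lemma 1 of [CGL96] that does not depend on the number of terms. For $k=1$, the count in its proof is the one that bounds sensitivity by unambiguous certificate size (see [BHT17]), applied to negated literals only.

**Lemma 1** *Let $f\in\mathcal S(k,j)$, and let $t$ be a term with at most $j$ negations that does not imply $f$. Then some assignment with at most $d+j$ zeros satisfies $t$ and falsifies $f$.*

**Proof.** Among the assignments that satisfy $t$ and falsify $f$, take one whose zero set $Z$ is minimal. Let $A$ be the bottom of $t$, and let $m=|Z\setminus A|$. Fix the variables outside $Z\setminus A$ as in this assignment. By minimality, the restricted formula computes the OR of the remaining $m$ variables.

For each remaining variable $x_i$, choose a term $t_i$ of the restricted formula that accepts the assignment whose only 1 is $x_i$. Since $0^m$ is rejected, $t_i$ has exactly one positive literal, namely $x_i$. Join $i$ and $i'$ by an edge if $t_i$ negates $x_{i'}$ or $t_{i'}$ negates $x_i$.

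This graph has at most $jm$ edges. By Turán's theorem it has an independent set $I$ with $|I|\ge m/(2j+1)$. The assignment with ones exactly on $I$ satisfies $t_i$ for all $i\in I$. Hence $|I|\le k$, so $m\le d$ and $|Z|\le d+j$. □

When $j$ is large, a smaller radius is enough to tell two members of the class apart. We prove this by evaluating them under a product measure with negative bias.

**Lemma 2** $R(k,j)\le d+\min\{j,\,4k\sqrt j\}$.

**Proof.** Let $f,g\in\mathcal S(k,j)$ be twins on $m$ variables, with $g(0^m)=1$. Applying Lemma 1 to a term of $g$ that accepts $0^m$ gives $m\le d+j$. For the other bound we may assume $j\ge1$.

For a real number $q$ and a real function $h$ on $\{0,1\}^m$, define
$$L_q(h)=\sum_a h(a)\,q^{|a|}(1-q)^{m-|a|},$$
where $|a|$ counts the ones of $a$. A term $t$ with $b$ positive and $c$ negated literals has $L_q(t)=q^b(1-q)^c$. For $0<p<1$ it follows that
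$$|L_{-p}(t)|=\Big(\frac{1+p}{1-p}\Big)^{c}L_p(t).$$

Put $\rho=((1+p)/(1-p))^j$. For a nonempty set $U$ of terms of $f$, let $t_U$ be their conjunction. It is either identically zero or a term with at most $j|U|$ negations. Inclusion-exclusion gives $f=\sum_U(-1)^{|U|+1}t_U$, and therefore
$$|L_{-p}(f)|\le L_p\Big(\sum_U\rho^{|U|}t_U\Big)\le(1+\rho)^k-1 .$$
The last step holds because $L_p$ is an expectation, and the sum equals $(1+\rho)^N-1$ at an assignment that satisfies $N\le k$ terms. The same bound holds for $g$. Since $L_{-p}(g-f)=(1+p)^m$, we obtain
$$(1+p)^m\le 2\big((1+\rho)^k-1\big). \tag{2}$$

Take $p=1/\sqrt{j+1}$. Then $\rho=(1+p)^{2j}(1+1/j)^j\le e(1+p)^{2j}$. The right side of (2) is at most $(4\rho)^k$, so $(1+p)^{m-2kj}\le(4e)^k$. Using $\ln(4e)<2.4$ and $1/\ln(1+p)\le1/p+1/2$, we get
$$m-2kj\le2.4\,k\big(\sqrt{j+1}+\tfrac12\big)\le k+4k\sqrt j .\qquad\square$$

**Lemma 3** *A set of assignments distinguishes every two different functions of $\mathcal S(k,j)$ on $n$ variables if and only if it contains the ball of radius $R(k,j)$.*

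**Proof.** Given $f\ne g$, take a minimal zero set $Z$ on which they differ. Setting the variables outside $Z$ to 1 produces twins, so $|Z|\le R(k,j)$.

Conversely, let $|Z|\le R(k,j)$. Twins remain twins when some variables are set to 0, so there are twins on the variables of $Z$. Their conjunctions with all the other variables differ only at $Z$. □

The algorithm asks for the values of the target $f$ on the ball of radius $R(k,j)$. It then computes $f(X)$ for every zero set $X$ with $|X|\le d+j$. By Lemma 3, the answers determine the restriction of $f$ in which the variables outside $X$ are 1. This restriction has a constant number of variables, so exhaustive search finds it. The output is
$$h=\bigvee_{|A|\le j}\Bigg(\bigwedge_{i\in A}\bar x_i\ \wedge\bigwedge_{\substack{X\supseteq A,\ |X|\le d+j\\ f(X)=0}}\ \bigvee_{i\in X\setminus A}x_i\Bigg).$$

**Correctness.** The formula $h$ accepts $Z$ exactly when, for some $A\subseteq Z$ with $|A|\le j$, the target accepts every member of $[A,Z]$ of size at most $d+j$. If this holds, then $[A,Z]$ implies $f$ by Lemma 1, so $f(Z)=1$. If $f(Z)=1$, the bottom of any term accepting $Z$ is such an $A$. This way of evaluating the target comes from Lemma 7 of [CGL96].

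**Theorem 4** *For constant $k$ and $j$, the class $\mathcal S(k,j)$ is learnable in polynomial time by depth-3 formulas, with $\sum_{i\le R(k,j)}\binom ni$ non-adaptive membership queries.*

We turn to proper learning. The class $\mathcal S(k,0)$ is monotone $k$-term DNF, which [CGL96] learns properly. So let $k=j=1$, and let $F$ be the target family. By Theorem 4 we can test membership in $F$.

Put $V=\{v:\{v\}\in F\}$. For a set $W$ of variables, let $F_W$ consist of the nonempty members of $F$ contained in $W$. A *solution on $W$* is a partition of $F_W$ into intervals $[v,B_v]$, one for each $v\in W\cap V$. (We omit braces around singleton bottoms.)

Solutions exist on every $W$. In the target formula, split any interval $[\emptyset,\{b_1,\dots,b_s\}]$ into $\{\emptyset\}$ and the intervals $[b_i,\{b_i,\dots,b_s\}]$. Then discard $\emptyset$ and restrict to $W$. Conversely, a solution on all the variables is a proper hypothesis, once $[\emptyset,\emptyset]$ is added if $\emptyset\in F$.

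Given a solution, write $v\to u$ if $v\in V$ and $u\in B_v\setminus\{v\}$. Two rules hold for distinct $x,y,p\in W$.

- **(a)** If $\{x,y\}\in F$, exactly one of $x\to y$ and $y\to x$ holds. Otherwise neither holds.
- **(b)** If $x\to p$ and $y\not\to p$, then $x\to y$ if and only if $\{x,y,p\}\in F$.

Rule (a) holds because the intervals partition $F_W$. Rule (b) holds because neither $p$ nor $y$ can be the bottom of an interval containing $\{x,y,p\}$. The procedure in Figure 1 guesses one interval and applies these rules.

```
procedure Solve(W)
  if |W| = 1 or W ∩ V = ∅ then return {[v,{v}] : v ∈ W ∩ V}
  grow a member B of F_W by single elements, as long as possible
  for each v ∈ B do
     form the classes {v}, (W ∩ V) − {v} if nonempty,
         and {z} for each z ∈ W − V
     assume B_v = B, and derive the arcs between classes by (a)
     while there are a class C and p ∈ W − C such that
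           x → p for some but not all x ∈ C do
        split C according to whether x → p
        derive the arcs between the two parts by (b) and (a)
     for each class C ⊆ V do
        K_C := {p ∈ W − C : x → p for all x ∈ C}
        let G_C denote {X ∪ Y : X ∈ F_C, Y ⊆ K_C}
     if the families G_C partition F_W then
        return {[u, B' ∪ K_C] : C ⊆ V a class, [u,B'] ∈ Solve(C)}
```

Figure 1: Finding a proper hypothesis for $k=j=1$

**Correctness.** Fix a solution on $W$. No element can be added to $B$, so $B=B_v$ for some $v\in B$. For this $v$, all derived arcs are correct. At the end of the refinement, the members of a class $C$ have the same out-neighbours outside $C$. Hence $G_C$ is the union of the intervals with bottom in $C$, and the test succeeds. Moreover, whenever the test succeeds, for any $v$, the returned intervals partition $F_W$ by induction.

**Time complexity.** The test needs only sets of size at most 4. Each $G_C$ is a disjoint union of intervals with singleton bottoms, because a solution on $C$ exists. If two such intervals meet, both contain the union of their bottoms. So sets of size at most 2 reveal whether the families $G_C$ are disjoint. If they are, their union is in $\mathcal S(1,1)$, and Lemma 3 compares it with $F_W$ at radius $R(1,1)\le4$.

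Each call recurses for only one $v$, on disjoint proper subsets of $W$. There are therefore $O(n)$ calls, each taking polynomial time.

**Theorem 5** *If $j=0$ or $k=j=1$, then $\mathcal S(k,j)$ is properly learnable in polynomial time with non-adaptive membership queries.*

## 4 Lower Bounds

We show that Theorem 4 is nearly optimal, and that Theorem 5 lists all the tractable cases. The first result is unconditional and allows any hypotheses. The second assumes P ≠ NP.

### 4.1 Number of Queries

Our building block is a theorem of Biró, Howard, Keller, Trotter and Young [BH+10] on interval partitions. We include a short proof.

**Lemma 6** ([BH+10]) *The OR of $2j+1$ variables is in $\mathcal S(1,j)$.*

**Proof.** Take indices modulo $2j+1$. For each cyclic binary string $s$ with no $i$ such that $s_i=s_{i+1}=0$, let $t_s$ be the term that requires $x_i=s_{i+1}$ for every $i$ with $s_i=1$. It has one negation for each zero of $s$, hence at most $j$.

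The strings $s$ whose terms accept an assignment $a$ are exactly the solutions of the system $s_{i+1}=\bar s_i\vee a_i$. If $a$ is all zeros there is no solution, because the cycle is odd. If some $a_i=1$, the $i$-th equation says only that $s_{i+1}=1$, and the others determine the rest of $s$. There is then exactly one solution. □

Lemma 6 gives twins on $d$ variables, namely their OR and the constant 1. By the proof of Lemma 1, no longer OR is in the class. We get past $d$ with a decision list whose outputs alternate over blocks of sizes $1,3,5,\dots$ Each additional block gains one variable.

**Lemma 7** *There are twins $H^0,H^1\in\mathcal S(k,j)$ on $d+\ell$ variables. Moreover, for some variable $s$, the restrictions of $H^1$ to $s=0$ and to $s=1$ are twins.*

**Proof.** Take disjoint blocks of variables $B_1,\dots,B_\ell$ with $|B_i|=2i-1$. For $b\in\{0,1\}$ define
$$h_0^b=b,\qquad h_i^b=\mathrm{OR}(B_i)\vee\neg h_{i-1}^b .$$
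We claim that, for either value of $b$,
$$h_i\in\mathcal S\big(1,\tbinom i2\big)\qquad\text{and}\qquad\neg h_i\in\mathcal S\big(1,\tbinom{i+1}2\big).$$
This is clear for $i=0$. For the inductive step, write
$$h_i=\neg h_{i-1}\ \vee\ \big(h_{i-1}\wedge\mathrm{OR}(B_i)\big),\qquad \neg h_i=h_{i-1}\wedge\bigwedge_{x\in B_i}\bar x. \tag{3}$$
The two parts of $h_i$ accept disjoint sets. The first needs at most $\binom i2$ negations per term. By Lemma 6, the second needs at most $\binom{i-1}2+(i-1)=\binom i2$. For $\neg h_i$ the count is $\binom{i-1}2+(2i-1)=\binom{i+1}2$. This proves the claim.

Take two more blocks, with $|B|=2\big(j-\binom\ell2\big)+1$ and $|C|=(k-1)(2j+1)$, and set
$$H^b=\mathrm{OR}(C)\vee\big(\mathrm{OR}(B)\vee\neg h_\ell^b\big).$$
Split the expression in parentheses as in (3). Since $\binom{\ell+1}2\le j$, it is in $\mathcal S(1,j)$. By Lemma 6, $\mathrm{OR}(C)$ is a disjunction of $k-1$ functions in $\mathcal S(1,j)$. Hence $H^b\in\mathcal S(k,j)$. The number of variables is $\ell^2+|B|+|C|=d+\ell$.

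If $f$ and $g$ are twins and $D$ is a set of new variables, then $\mathrm{OR}(D)\vee\neg f$ and $\mathrm{OR}(D)\vee\neg g$ are twins. Starting from the two constants, this shows that $H^0$ and $H^1$ are twins.

If $\ell\ge1$, let $B_1=\{s\}$. Then $h_1^1=s$, whose restrictions are the two constants, and the same argument proves the last assertion. If $\ell=0$, then $H^1$ is an OR and any variable will do. □

To handle adaptive learners, we combine this example with the hidden-term argument of [BC+95], also used in Theorem 4 of [CGL96].

**Theorem 8** *Let $m=d+\ell-1$ and $n\ge m\ge1$. Every membership query algorithm that identifies each target in $\mathcal S(k,j)$ with probability at least $2/3$ asks, on some target, at least $\frac13\lfloor n/m\rfloor^m$ queries in expectation.*

**Proof.** First, substituting monotone terms for variables preserves $\mathcal S(k,j)$. By (1), a negated monotone term is in $\mathcal S(1,1)$. So each original term becomes a function in $\mathcal S(1,j)$, and no assignment satisfies more than $k$ of these functions.

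Write the function of Lemma 7 as $H^1(y_1,\dots,y_m,s)$. Choose $m$ disjoint blocks of $\lfloor n/m\rfloor$ variables, and let $T_i$ be the conjunction of the $i$-th block. For each set $Z$ consisting of one variable from every block, let $t_Z$ be the conjunction of all variables outside $Z$. The functions
$$f=H^1(T_1,\dots,T_m,0),\qquad f_Z=H^1(T_1,\dots,T_m,t_Z)$$
are in $\mathcal S(k,j)$. They differ exactly when $t_Z=1$ and every $T_i=0$, that is, only at the assignment with zero set $Z$.

With the same random bits, the runs on $f$ and on $f_Z$ coincide unless $Z$ is queried. The first outputs a hypothesis equivalent to $f$ with probability at least $2/3$, and the second with probability at most $1/3$. So the run on $f$ queries $Z$ with probability at least $1/3$. Summing over $Z$ gives the bound. □

Together with Section 3, this yields the following.

**Corollary 9** *The optimal number of deterministic non-adaptive queries for $\mathcal S(k,j)$ is exactly $\sum_{i\le R(k,j)}\binom ni$, where*
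$$d+\ell\le R(k,j)\le d+\min\{j,4k\sqrt j\}.$$
*In particular $R(k,1)=3k+1$. With or without adaptivity and randomization, the optimal exponent of $n$ is $2kj+\Theta(\sqrt j)$ for fixed $k$ and $j\ge1$, and it is $k(2j+1)+O(1)$ for fixed $j$.*

For $k=1$, taking $p=\sqrt{(\ln2)/j}$ in (2) gives $R(1,j)\le2j+2\sqrt{j\ln2}+O(1)$. The coefficient of $\sqrt j$ then lies asymptotically between $1.41$ and $1.67$. We have not determined this coefficient, or whether it grows with $k$.

### 4.2 Proper Hypotheses

Call a formula of $\mathcal S(k,j)$ that represents a family $F$ a *$(k,j)$-cover* of $F$. Every maximal member of $F$ is the top of an interval in any cover.

**Lemma 10** *Fix $k,j\ge1$ with $(k,j)\ne(1,1)$. It is NP-hard to decide whether an explicitly listed family has a $(k,j)$-cover. For $(k,j)=(1,2)$ this holds even for families closed under subsets.*

**Proof.** Satisfiability is NP-complete when each clause has two or three distinct variables and each variable occurs at most three times [Tov84]. After removing pure literals and changing signs, each variable has one negative occurrence and one or two positive ones.

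It is enough to treat $(k,1)$ with $k\ge2$, and $(1,2)$. Indeed, add one new element to every member of $F$. It must belong to every bottom, so the new family has a $(k,j+1)$-cover exactly when $F$ has a $(k,j)$-cover.

**Case 1: $k\ge2$ and $j=1$.** The family $F$ consists of the following sets.

- For each variable, take new elements $r,p,q,z$. Include the nonempty subsets of $\{r,p,q\}$, together with $\{p,z\}$ and $\{p,q,z\}$. The element $r$ stands for the negative occurrence, and $p,q$ for the positive ones.
- For each clause $C$, take a new element $c$. Include $\{c\}$, and the *wire* $\{c,o\}$ for each element $o$ that stands for an occurrence in $C$.
- A *pad* at $u$ is a pair consisting of $u$ and a new element. Include $k-1$ pads at each $r$ and each $q$, $k-2$ at each $p$, and $k-|C|+1$ at each $c$.

Suppose that $F$ has a cover. Every bottom is a singleton in $F$, and each is the bottom of at most $k$ intervals. Charge each maximal set to the bottom of an interval of which it is the top. A pad at $u$ is charged to $u$. The set $\{p,q,z\}$ is charged to $p$, since $\{q,z\}\notin F$. This leaves room for one more interval at each of $r,p,q$, and for $|C|-1$ more at $c$. So every clause has a wire charged to its occurrence.

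Make a variable false exactly when the wire at $r$ is charged to $r$. In that event $r$ has no room left. The pairs $\{r,p\}$ and $\{r,q\}$ then use up the room at $p$ and at $q$, so no wire is charged to either. Thus every wire charged to an occurrence marks a true literal, and all clauses are satisfied.

Conversely, take a satisfying assignment. Use the intervals just described for the pads and for $\{p,q,z\}$. For a true variable add $[r,\{r,p,q\}]$. For a false one add $[p,\{r,p,q\}]$ and $[q,\{r,q\}]$. Give the wire of a true literal the bottom $o$, and every other wire the bottom $c$. Cover any remaining singleton of $F$ by itself. Singletons are covered at most $k$ times, the pairs $\{p,q\}$ at most twice, and all other members once.

**Case 2: $k=1$ and $j=2$.** We list the maximal sets, and $F$ consists of all their subsets.

- For each variable, take a set $W$ of five new elements, called $1,\dots,5$, and list its five subsets of size 4. Assign the pair $23$ to the negative occurrence, and $25$ and $35$ to the positive ones. Declare $12$ and $34$ *blocked*.
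- For each clause, list a triple of new elements, and assign a different pair of it to each occurrence in the clause. If a pair is left over, block it.
- For an occurrence with clause pair $cc'$ and variable pair $uu'$, list the triples $cc'u$ and $c'uu'$. Block $cu$ and $c'u'$.
- For each blocked pair, add three new elements and list all ten triples of the resulting five-element set.

Suppose that $F$ has a cover. For each maximal set $M$, choose a pair $e(M)$ in the interval with top $M$, and say that $M$ *takes* it. The intervals are disjoint, so no pair is taken twice. The ten triples attached to a blocked pair take all ten of their pairs, including the blocked one.

A clause triple must therefore take the pair $cc'$ of some occurrence. Then $cc'u$ must take $c'u$, and $c'uu'$ must take $uu'$. Call this occurrence *selected*. It remains to show that no variable has selected occurrences of both signs.

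Fix $i\in W$, and let $i'$ be either of the two elements of $W-i$ outside $e(W-i)$. Then $i\in e(W-i')$, since otherwise $W-\{i,i'\}$ would lie in two intervals. So at least two of the four pairs of $W$ containing $i$ are taken by subsets of $W$, and at most two by other sets. Since $12$ is blocked, $23$ and $25$ cannot both belong to selected occurrences. Since $34$ is blocked, the same holds for $23$ and $35$. Hence the selected literals can all be made true.

Conversely, take a satisfying assignment and select a true literal in each clause. Order $W$ cyclically as $1,2,5,3,4$ if its variable is true, and as $1,2,3,4,5$ otherwise. Writing this order as $w_0,\dots,w_4$, with indices modulo 5, use the intervals
$$[\{w_{i+1},w_{i+3}\},\,W-w_i].$$
They are disjoint and cover all subsets of $W$ of sizes 3 and 4. They contain no pair of consecutive elements. So the blocked pairs and the pairs of true occurrences remain available.

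Give the listed triples their bottoms as follows.

- For a selected occurrence, the clause triple, $cc'u$ and $c'uu'$ get $cc'$, $c'u$ and $uu'$, respectively.
- For any other occurrence, $cc'u$ and $c'uu'$ get $cc'$ and $c'u$.
- In the five-element set of a blocked pair, indexed modulo 5, $\{i,i+1,i+2\}$ gets $\{i,i+2\}$, and $\{i,i+1,i+3\}$ gets $\{i,i+1\}$.

All these intervals are disjoint. Every member still uncovered has size at most 2 and forms an interval by itself. □

**Theorem 11** *Let $k,j\ge1$ with $(k,j)\ne(1,1)$. Unless P = NP, the class $\mathcal S(k,j)$ is not properly learnable in polynomial time, even with membership queries and equivalence queries on arbitrary DNF formulas. The same holds for randomized learners unless RP = NP.*

**Proof.** Run the learner on the family $F$ of Lemma 10, and stop it at its time bound. This bound is polynomial in $n$, since targets have $O(n^j)$ terms. Answer membership queries from the list.

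For an equivalence query, first evaluate the hypothesis on every member of $F$. Then list up to $|F|+1$ satisfying assignments of each of its terms. This finds a counterexample if one exists.

The same test checks the final output, and its overlap is checked by inspecting every set of $k+1$ terms. Accept if the output is a $(k,j)$-cover of $F$. A successful learner produces one whenever one exists. □

## 5 Applications to Other Classes

Exchanging zeros and ones transfers our results to formulas with at most $j$ positive literals per term. Complementing the target transfers them to CNF formulas with at most $j$ positive (or at most $j$ negated) literals per clause, in which no assignment falsifies more than $k$ clauses.

The algorithm of [CGL96] also extends to $k$-term formulas in which each term has either few negated or few positive literals. Here the number of terms cannot be replaced by the overlap.

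**Theorem 12** *Learning DNF formulas of overlap at most 2, in which each term has at most one negated or at most one positive literal, requires $\Omega(2^n)$ membership queries.*

**Proof.** The function that rejects only the assignment $a$ is
$$\bigvee_{a_i=1}\bar x_i\ \vee\ \bigvee_{a_i=0}x_i .$$
By (1), the first part can be written with overlap 1 and one negation per term. By symmetry, the second can be written with overlap 1 and one positive literal per term. So the class contains these $2^n$ functions, as well as the constant 1. The last paragraph of the proof of Theorem 8 now applies. □

The case $k=1$ also has an algebraic reading. Let $I$ be a squarefree monomial ideal in $n$ variables, and let $f_I$ be the monotone DNF whose terms are its generators. By Corollary 2.5 of [HVZ09], the Stanley depth of $I$ is at least $n-j$ exactly when $f_I\in\mathcal S(1,j)$. Hardness of interval partition problems is not new in itself: Woodroofe [Woo26] proved that partitionability of simplicial complexes is NP-complete. Our results locate a threshold at a fixed distance from $n$.

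**Corollary 13** *For a squarefree monomial ideal given by its generators, deciding whether the Stanley depth is at least $n-1$ is in P. Deciding whether it is at least $n-2$ is NP-complete.*

**Proof.** A formula $h\in\mathcal S(1,j)$ can be compared with $f_I$ in polynomial time. A term of $h$ implies $f_I$ exactly when its satisfying assignment with fewest ones satisfies $f_I$. Lemma 1 tests whether a term of $f_I$ implies $h$. So both problems are in NP. For $j=1$, run the algorithm of Theorem 5 up to its time bound and check the output. For $j=2$, use Lemma 10, taking as generators the complements of the maximal sets. □

## 6 Simple PAC

In the model of [LV91], examples are drawn from the universal distribution on strings of length $n$, and error is measured under the same distribution. We need two of its properties. It does not depend on the target, and it gives probability at least $1/\mathrm{poly}(n)$ to each assignment with a constant number of zeros. The second property drives the algorithms of [LV91] and [CGL96]. Here it also gives a lower bound.

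**Theorem 14** *For constant $k$ and $j$, the class $\mathcal S(k,j)$ is Simple PAC learnable by depth-3 formulas. It is properly Simple PAC learnable if $j=0$ or $k=j=1$, and in no other case unless NP ⊆ P/poly.*

**Proof.** With high probability, a sample of polynomial size contains the ball of radius $R(k,j)$. Theorems 4 and 5 then recover the target exactly.

Now suppose there is a proper learner in one of the other cases. Choose an inverse polynomial error smaller than the probability of any point of that ball. A successful hypothesis agrees with the target on the ball, and so equals it by Lemma 3.

Consider the satisfiable instances of length $N$ for which Lemma 10 produces a family on $n$ variables. Draw $N+1$ independent unlabelled samples, each with random bits for the learner. For a fixed instance, each run succeeds with probability at least $1/2$. By the union bound, some choice of samples and bits gives a successful run on every such instance.

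Take these choices as advice, for each of the polynomially many values of $n$. Given an instance, label the samples according to its family, run the learner, and check the outputs as in Theorem 11. This decides an NP-hard problem in P/poly. □
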